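# Limits of Small-loss Regret in Online Kernel Learning with Memory Constraint via Hiding and Tracing the Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

An online kernel learner with a memory constraint keeps a buffer of at most $B$ past examples. For the logistic loss, Li and Liao proved a regret bound with leading term $UL/\sqrt B$, where $U$ bounds the norm of the competitor and $L$ bounds its cumulative loss over $T$ rounds. Their matching lower bound requires the learner's hypotheses to have norm at most $U$, and is proved only for $L=\Theta(T)$. We remove both restrictions and let the adversary react to past predictions.

For $L=\Theta(T)$ and every kernel, we obtain regret $\tilde O(U\sqrt T+T(U^2/B)^{3/5})$. We then prove lower bounds for all learners that reach the instances through kernel evaluations with their buffer, whatever else they remember. The bounds match, up to logarithmic factors, when the total number of examples admitted to the buffer is below an explicit threshold. In particular, for constant $U$, a total of $\tilde\Theta(T^{5/6})$ support vectors is necessary and sufficient for $\tilde O(\sqrt T)$ regret. With unlimited admissions the optimal exponent lies between $3/5$ and $5/8$. When $L/T$ is small enough, $UL/\sqrt B$ is optimal for all such learners, up to logarithmic factors.

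## 1 Introduction

Online kernel learning is a game of $T$ rounds. In round $t$ the learner receives an instance $x_t$, predicts $\hat y_t\in\mathbb R$, sees a label $y_t\in\{-1,1\}$ and pays $\ell(\hat y_t,y_t)$. We use the logistic loss $\ell(a,y)=\ln(1+e^{-ya})$. Let $\mathbb H$ be the ball of radius $U$ in the reproducing kernel Hilbert space (RKHS). The regret is

$$
\mathrm{Reg}=\hat L-L^*,\qquad \hat L=\sum_{t=1}^T\ell(\hat y_t,y_t),\qquad L^*=\min_{f\in\mathbb H}\sum_{t=1}^T\ell(f(x_t),y_t).
$$

Gradient descent has regret $O(U\sqrt T)$, but it stores every example. Li and Liao [1] showed that a buffer of $B$ examples gives a small-loss bound with leading term $UL^*/\sqrt B$, even when the kernel must be selected online. They also proved a lower bound of this order for a single kernel. At this rate, $O(U\sqrt T)$ regret needs a buffer of linear size.

That lower bound constrains the norm of the learner's hypothesis, which a memory budget does not do. Its hard sequence has $L^*=\Theta(T)$, so it does not address small losses. The earlier lower bound of Zhang et al. [2] is only $\Omega(T/B)$. Two questions remain.

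- **Q1.** Can a learner with $B$ stored examples beat $UL^*/\sqrt B$ for every kernel, even on data that react to its predictions?
- **Q2.** Which lower bounds hold without restrictions on the predictor, and how do they depend on $L^*$?

The answers involve the number $N$ of examples that ever enter the buffer. A learner that never removes an example has $N\le B$. One that performs $M$ removing operations, the quantity counted in Lemmas 1 and 2 of [1], has $N\le(M+1)B$. The value $N=T$ is no restriction. For a bound $L$ on $\mathbb E[L^*]$, define

$$
\epsilon_0=\frac U{\sqrt B},\qquad
\epsilon_N=\Big(\frac{U^4T}{B^2N}\Big)^{1/3},\qquad
\epsilon_*=\Big(\frac{U^2}B\Big)^{3/5}\Big(\frac TL\Big)^{1/5}.
$$

Our results are the following, where tildes hide powers of $\ln T$.

1. For every kernel, we give a learner with expected regret (Theorem 1)
$$\tilde O\big(U\sqrt L+L\min\{\epsilon_0,\ \epsilon_N+\epsilon_*\}\big).$$
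2. Every learner can be forced to have expected regret (Theorem 2)
$$\tilde\Omega\big(U\sqrt L+L\min\{\epsilon_0,\epsilon_N\}+L(U^2/B)^{5/8}\big).$$
The two bounds match if $N=B$, and also if $N\le N_*:=T^{2/5}L^{3/5}(U^2/B)^{1/5}$.
3. If $L\le TB^{-2-\ln B}$, the minimax regret is $\tilde\Theta(U\sqrt L+UL/\sqrt B)$ for every $N$ (Corollary 1).

The first result answers **Q1**, since $\epsilon_*<\epsilon_0$ whenever $L/T>U/\sqrt B$. The other two address **Q2**. Thus the rate of [1] can be improved polynomially when $L=\Theta(T)$, while it is optimal for sufficiently small losses. We do not settle the case of unlimited admissions with $L=\Theta(T)$, where the exponents $3/5$ and $5/8$ leave a gap.

Both directions concern what the predictions reveal about the buffer. Our learner hides its buffer: its predictions are statistically indistinguishable from those of a learner that stores everything. Our adversary traces the buffer and makes new examples uninformative for the ones it has identified. Rounds with small loss help it to trace, which is why $T$ appears in the bounds as well as $L$.

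## 2 Related Work

Dekel et al. [3] bounded the power of budgeted kernel classifiers by presenting an instance orthogonal to the buffer. This requires knowing the buffer, which our adversary has to learn. The worst-case rate $T/\sqrt B$ appears in [4], and [1] gives its small-loss form. Sampling examples in proportion to the derivative of the loss comes from Zhang et al. [2]. Cesa-Bianchi et al. [5] proved batch lower bounds for the number of kernel evaluations and for low-rank approximations.

Projection onto stored examples is used by the Projectron [6] and by online Nyström methods [7, 8]. Their savings depend on the geometry or the spectrum of the data. We assume only a bounded kernel.

Peng and Rubinstein [9] and Woodruff et al. [10] studied memory against adaptive adversaries in prediction with expert advice. Hassidim et al. [11] introduced differential privacy as a way to protect the randomness of a streaming algorithm. We also add noise for this purpose, but we correlate it so as to remove the sampling bias. Our construction adapts the Gaussianization of Ma and Wu [12] and the Bernoulli rotations of Brennan and Bresler [13] to an interactive setting.

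Identifying a hidden sample from its answers is the idea behind interactive fingerprinting attacks [14, 15]. Our tracer combines the Prod update [16] with a switching prior in the style of [17].

## 3 Problem Setup

Let $\kappa$ be a positive semidefinite kernel with $\kappa(x,x)\le1$ and RKHS $\mathcal H$. Write $\phi_t=\kappa(x_t,\cdot)$, $g_t=\ell'(\hat y_t,y_t)$ and $\Lambda=10\ln(3T)$. The logistic loss satisfies $0\le\ell''\le|\ell'|\le\min\{1,\ell\}$. The standard normal density, in any dimension, is $\varphi$.

**Definition 1 (Adaptive Adversary).** The adversary chooses $(x_t,y_t)$ as a randomized function of the earlier examples and predictions. It sees neither the learner's internal state nor $\hat y_t$ before choosing $y_t$. It is *admissible* if $\mathbb E[L^*]\le L$.

Fixed sequences are a special case, and every adversary is admissible for $L=T$.

**Definition 2 (Budgeted Learner).** A $(B,N)$-learner holds a buffer $S_t\subseteq[t-1]$ with $|S_t|\le B$ and $S_{t+1}\subseteq S_t\cup\{t\}$. It observes $x_t$ only through $\kappa(x_t,x_t)$ and $(\kappa(x_s,x_t))_{s\in S_t}$. Against an admissible adversary, it admits at most $N$ examples to the buffer in expectation. It may randomize, remember all its observations, and predict by any measurable rule.

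With $N=T$, this covers the algorithms of [1] for a single kernel, as well as projection and Nyström methods. It does not cover random features, which read the coordinates of $x_t$.

Let $\mathfrak R$ be the infimum over $(B,N)$-learners of the supremum of $\mathbb E[\mathrm{Reg}]$ over kernels and admissible adversaries. The learner knows $T$, $L$ and $U$.

**Assumption 1.** For a sufficiently large absolute constant $C_0$,

$$
C_0U^2\le L\le T,\qquad C_0(U^2+\ln T)\le B\le N\le T,\qquad U\ge8\ln(eT/L).
$$

The last condition is necessary up to constants when $L\ll T$, because $L^*\ge T\ln(1+e^{-U})$.

We treat one kernel, as does the lower bound in [1]. Our lower bounds apply to selection among $K$ kernels as a special case. The upper bound applies to their average, with $U$ replaced by $U\sqrt K$.

## 4 Algorithmic Framework

We define an ideal learner that stores every example, and then a budgeted learner that imitates it. The last subsection defines the adversary.

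### 4.1 Splitting the Features

Given an integer $\tau\in[T]$, set

$$
b=\Big\lfloor\frac B{42}\Big\rfloor,\quad m=\frac{\tau L}T,\quad
\epsilon=\frac U{\sqrt m}+\frac{2\Lambda^2U^{4/3}\tau^{1/3}}b,\quad
\eta=\frac{U^2}{\epsilon m},\quad \sigma=\sqrt\epsilon. \tag{1}
$$

Note that $\eta\le\epsilon$. We use these parameters only when $b\le m$ and $\epsilon\le1/5$.

The learner works in epochs and discards everything between them. Within an epoch we number the rounds from $1$. The epoch ends after round $t$ if $t=\tau$ or $\sum_{s\le t}|g_s|\ge m$. At the end of round $t$, the example joins a dictionary $D$ with probability

$$
p_t=\frac b2\Big(\frac1\tau+\frac{|g_t|}m\Big)\le1.
$$

Let $P_t$ project onto the span of $\{\phi_s:s\in D,\ s<t\}$, and let $r_t=\phi_t-P_t\phi_t$. The *ideal learner* runs gradient descent on the features $(P_t\phi_t,r_t)\in\mathcal H\oplus\mathcal H$ and adds independent noise:

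$$
\hat y_t=h_t(x_t)-\eta\sum_{s<t}g_s\langle r_s,r_t\rangle+\sigma\zeta_t,\qquad
h_t=-\eta\sum_{s<t}g_sP_s\phi_s,\qquad \zeta_t\sim\mathcal N(0,1). \tag{2}
$$

The function $h_t$ lies in the span of the dictionary. Only the middle term needs other examples.

### 4.2 Hiding the Buffer

The budgeted learner draws a second sample $Q$ with the same probabilities $p_t$. Put

$$
\theta_s=\frac{p_s}\Lambda,\qquad
A_{st}=-\frac{\eta g_s}{\sigma\theta_s}\langle r_s,r_t\rangle\,\mathbb I_{s<t}.
$$

The middle term of (2) is then $\sigma\sum_s\theta_sA_{st}$. For $s<t$ we have $\langle r_s,r_t\rangle=\langle\phi_s,r_t\rangle$, so $A_{st}$ can be computed from $x_s$, $x_t$ and the dictionary.

Each $s\in Q$ receives a random mark $\gamma_s$ with density

$$
\nu_s(\gamma)\ \propto\ \big(\varphi(\gamma-\theta_s)-(1-p_s)\varphi(\gamma)\big)_+.
$$

**Algorithm 1 (H-OGD, one epoch).** Start with $h=0$, $D=Q=\emptyset$, an empty vector $\bar\gamma$ and an empty matrix $\Sigma$. In round $t$:

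1. Compute $a=(A_{st})_{s\in Q}$ and let $\gamma=(\gamma_s)_{s\in Q}$.
2. Draw $\zeta_t\sim\mathcal N\big(a^\top\Sigma^{-1}(\gamma-\bar\gamma),\ 1-a^\top\Sigma^{-1}a\big)$.
3. Predict $\hat y_t=h(x_t)+\sigma\zeta_t$ and receive $y_t$.
4. Update $\bar\gamma\leftarrow\bar\gamma+\zeta_ta$, $\ \Sigma\leftarrow\Sigma-aa^\top$ and $h\leftarrow h-\eta g_tP_t\phi_t$.
5. With probability $p_t$, add $t$ to $D$.
6. Independently, with probability $p_t$, add $t$ to $Q$ and draw $\gamma_t\sim\nu_t$. In that case extend $\bar\gamma$ by $0$ and replace $\Sigma$ by $\mathrm{diag}(\Sigma,1)$.

There are three safeguards.

- (S1) If $\Sigma-aa^\top$ is not positive definite, use independent standard normal $\zeta_t$ for the rest of the epoch.
- (S2) Skip any admission that would make $|D|+|Q|>7b$.
- (S3) Clip predictions to $[-2T,2T]$.

Step 2 is designed so that an example with an $\mathcal N(\theta,1)$ mark has the same effect as the deterministic shift $\theta A_{st}$. An example outside $Q$ therefore behaves as if it had an $\mathcal N(0,1)$ mark. Averaging over Step 6 gives every example a mark that is almost exactly $\mathcal N(\theta_s,1)$, and this reproduces (2).

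With exact arithmetic and rank-one updates, H-OGD uses $O(B)$ kernel evaluations and $O(B^2)$ operations per round. It keeps $O(B^2)$ numbers besides the buffer. This is within the cost of storing the buffer when instances have dimension at least $B$, as in the lower bound of [1]. In low dimension it is an additional cost.

### 4.3 Tracing the Buffer

The adversary has a signal level $\delta>0$, an integer $\rho\ge1$, and a mode, I or II. Set

$$
\pi=\frac L{4T\ln(eT/L)},\quad \beta=B\delta^2,\quad n=\Big\lfloor\frac1{8\delta^2}\Big\rfloor,\quad k_0=\lceil250B\Lambda\rceil,\quad k=\rho k_0,
$$

$$
J=\lceil\ln B\rceil,\qquad \mu_0=\Lambda^4\beta,\qquad \mu=\sum_{j=1}^J(\mu_0\sqrt\rho)^j.
$$

We require $\beta\le\Lambda^{-5}$ and $\mu\le T$. In mode II the rounds are cut into *blocks*, each ending at its $n$-th positive label.

**Examples.** The labels are independent, with $\mathbb P[y_t=1]=\pi$. A *guess* is a subset of $[t-1]$ of size at most $B$. For each guess $G$, Lemma A.3 supplies a vector $w_t(G)$ with first coordinate $\delta$ and squared norm at most $2$. Its inner products $c_s^G=\langle w_s,w_t(G)\rangle$ with the earlier signal vectors satisfy

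$$
0\le c^G_s\le2\delta^2,\qquad c^G_s=0\ \text{ for } s\in G \text{ and, in mode II, for } s \text{ in the current block}. \tag{3}
$$

The adversary keeps a distribution $q_t$ over guesses. It independently draws $G_t\sim q_t$, $z_t\sim\mathcal N(0,I_k/k)$ and $z'_t\sim\mathcal N(0,I_{k_0}/k_0)$. It sets $w_t=w_t(G_t)$ if $y_t=1$ and $w_t=0$ otherwise, and presents

$$
x_t=8^{-1/2}\,(1,\ z_t,\ z'_t,\ w_t,\ o_t).
$$

Here $o_t$ is supported on a fresh coordinate and makes $\|x_t\|=1$. The kernel is linear.

Let $Z_S$ and $Z'_S$ have columns $z_s$ and $z'_s$ for $s\in S$. Call the noise drawn so far *regular* if, for every set $S$ of at most $3B$ of its indices,

$$
\|Z_S^\top Z_S-I\|\le\frac1{2\sqrt\rho},\qquad \|Z_S'^\top Z'_S-I\|\le\frac12. \tag{4}
$$

If regularity ever fails, the adversary presents a fixed unit vector from then on.

**Tests.** For guesses $H$ and $G$, let $d(H,G)$ be the vector of least norm with $\langle z_s,d\rangle=c^G_s$ for all $s\in H\cup G$. For $d\ne0$, put $V_d=\sqrt k\langle d,z_t\rangle/\|d\|$ and

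$$
\mathcal P_d=\mathbb I_{|V_d|\le\Lambda}\sum_{j=1}^J\frac{(\sqrt k\|d\|)^j}{j!}\mathrm{He}_j(V_d),
$$

where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. Put $\mathcal P_0=0$.

The adversary clips $\hat y_t$ to $[-\Lambda,\Lambda]$ and computes

$$
u_t=-\ln\big(\pi(1+e^{-\hat y_t})\big),\qquad \psi_t=u_t\,\mathbb I_{|u_t|\le3\mu_0},
$$

$$
X_t(H)=\mathbb I_{y_t=-1}\,\psi_t\sum_Gq_t(G)\big(\mathcal P_{d(H,G)}-\mathcal P_{d(G,H)}\big).
$$

If the buffer is $H$, the first test estimates the learner's profit against the guess $G$, and the second has mean almost zero.

**Update.** The adversary sets

$$
\tilde q_t(H)=q_t(H)\Big(1+\frac{X_t(H)}{24\mu^2}\Big).
$$

It obtains $q_{t+1}$ from $\tilde q_t$ by moving from $H$ to a guess $H'\subseteq[t]$ with probability proportional to $T^{-2|H\triangle H'|}$. Appendix A.3 checks that $\tilde q_t$ is a probability distribution.

## 5 Regret Bounds

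Assumption 1 holds throughout.

### 5.1 Upper Bound

**Lemma 1.** Suppose $b\le m$ and $\epsilon\le1/5$. Against any adaptive adversary, the laws of $(x_t,y_t,\hat y_t)_{t\le T}$ under H-OGD and under the ideal learner are within total variation distance $T^{-5}$.

The lemma covers the whole interaction, so it remains only to analyze noisy gradient descent.

**Theorem 1 (Upper Bound).**

$$
\mathfrak R=O\Big(U\sqrt L+L\min\big\{\epsilon_0,\ (\epsilon_N+\epsilon_*)\ln^2T\big\}\Big).
$$

For $L=N=T$ this is $\tilde O(U\sqrt T+T(U^2/B)^{3/5})$. Hence Theorem 4 of [1] does not extend to all learners that store $B$ examples. There is no conflict with its proof. H-OGD predicts with a kernel expansion over the buffer plus noise, and the expansion may have norm far above $U$.

### 5.2 Lower Bounds

**Lemma 2.** The adversary of Section 4.3 is admissible. In mode I, let $\omega=4N/T$ and $\chi=\mu_0/B$. In mode II, assume $\pi T\ge n$, and let $\omega=48\pi\beta$ and $\chi=\mu_0/B+\mu_0/\sqrt\rho$. Then every $(B,N)$-learner has

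$$
\mathbb E[\mathrm{Reg}]\ge\pi T\Big(\frac{U\delta}{16}-10\Lambda\mu^2\omega-2\chi^2\Big)-T^{-5}.
$$

The three terms in parentheses are the competitor's profit, the learner's profit before it is traced, and the error of the tests.

**Theorem 2 (Lower Bound).** There is an absolute constant $c>0$ such that

$$
\mathfrak R\ge\frac c{\ln^8T}\Big(U\sqrt L+L\min\{\epsilon_0,\epsilon_N\}+L\,(U^2/B)^{5/8}\Big).
$$

If $L\le TB^{-2-\ln B}$, then also $\mathfrak R\ge c\,UL/(\sqrt B\ln^8T)$ for every $N$.

The hard instances are unit vectors. On them, the Gaussian kernel $\exp(-\|x-x'\|^2/2)$ is a function of $\langle x,x'\rangle$, and it dominates $\langle x,x'\rangle/e$ in the positive semidefinite order. So the bounds also hold for this fixed Gaussian kernel, with competitors of norm $\sqrt e\,U$.

**Corollary 1.**

1. If $N=B$ or $N\le N_*$, then $\mathfrak R=\tilde\Theta(U\sqrt L+L\min\{\epsilon_0,\epsilon_N\})$.
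2. If $L\le TB^{-2-\ln B}$, then $\mathfrak R=\tilde\Theta(U\sqrt L+UL/\sqrt B)$ for every $N$.
3. For a learner that never removes examples, $\tilde\Theta(U^{1/3}T^{5/6})$ stored examples are necessary and sufficient for regret $\tilde O(U\sqrt T)$ against all adaptive adversaries.

For the first statement, note that $\epsilon_*\le\epsilon_N$ when $N\le N_*$, and that $\epsilon_*=\epsilon_N^{3/5}(U/\sqrt L)^{2/5}$ when $N=B$. The second is immediate. For the third, take $L=T$ and $N=B$. H-OGD with $\tau=T$ then has a single epoch, and its regret is at most $10\epsilon T$ by Appendix A.2.

The corollary also shows that removal is necessary on long sequences. If $N=B$ and $T\ge B^{3/2}/U$, then $\epsilon_N\ge\epsilon_0$, and no polynomial improvement of $UL/\sqrt B$ is possible.

## 6 Conclusion

Against adaptive adversaries, $UL/\sqrt B$ is the right cost of a buffer when losses are sufficiently small, or when a long sequence must be processed without removals. For larger losses, a learner can do polynomially better by hiding its buffer and renewing it. Up to $N_*$ admissions, the resulting trade-off is determined within logarithmic factors.

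Three questions remain open. The first is whether more than $N_*$ admissions help, which would decide the exponent between $3/5$ and $5/8$. The second is whether $O(B)$ auxiliary numbers suffice in place of $O(B^2)$. The third is whether $K$ kernels can share a hidden buffer at a cost logarithmic in $K$.

# Appendix

## A.1 Proof of Lemma 1

First omit (S2) and (S3). Fix an epoch, the history before it, and the adversary's random string. Then $p_t$, $\theta_t$ and the matrix $A$ are functions of the predictions and the dictionary coins. Write $A_V$ for the rows of $A$ indexed by $V$, and $A_j$ for row $j$.

For $0\le j\le\tau$, *hybrid $j$* runs Algorithm 1 with two changes. It skips Step 6 in rounds $s\le j$, and it predicts

$$
\hat y_t=h_t(x_t)+\sigma\Big(\zeta_t+\sum_{s\le j}\theta_sA_{st}\Big).
$$

Hybrid $0$ is H-OGD, and hybrid $\tau$ is the ideal learner.

We compare hybrids $j-1$ and $j$ through their *record*. It consists of the predictions, the dictionary coins, the set $Q'=Q\cap(j,\tau]$ and the marks of $Q'$. Let $\mathcal G$ be the event $\|A_{Q'\cup\{j\}}\|<1$, which is determined by the record. If the epoch ends before round $j$, row $j$ is taken to be zero.

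**Step 1: $\mathcal G$ is likely in hybrid $j$.** Both $r_t$ and $p_t$ are determined before the coins of round $t$. Gram–Schmidt coordinates for $\phi_1,\phi_2,\dots$ place the $r_t$ in $\mathbb R^\tau$ without affecting this property.

The vectors $r_t$ with $t\in D$ are orthogonal and have norm at most $1$, so $\sum_{t\in D}r_tr_t^\top\preceq I$. Apply Lemma A.1 with $\vartheta=-1$ to the dictionary coins, and with $\vartheta=1$ to the coins of $Q'$. With probability at least $1-2\tau e^{-\Lambda}$,

$$
\sum_tp_tr_tr_t^\top\preceq\frac{\Lambda+1}{1-1/e}I\preceq2\Lambda I,\qquad
\sum_{s\in Q'\cup\{j\}}r_sr_s^\top\preceq\big(1+\Lambda+2(e-1)\Lambda\big)I\preceq5\Lambda I.
$$

Since $p_t\ge b/(2\tau)$, the matrix $(\langle r_s,r_t\rangle)_{s\in Q'\cup\{j\},\,t}$ has norm at most $\sqrt{5\Lambda\cdot4\Lambda\tau/b}$.

By dyadic decomposition, the mask $\mathbb I_{s<t}$ is a sum of $\lceil\log_2\tau\rceil\le\Lambda/6$ masks. Each is a union of rectangles with disjoint row sets and disjoint column sets, and so does not increase the operator norm. Also $|g_s|/\theta_s\le2\Lambda m/b$. By (1),

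$$
\|A_{Q'\cup\{j\}}\|\le\frac\eta\sigma\cdot\frac{2\Lambda m}b\cdot\frac\Lambda6\cdot\Lambda\sqrt{\frac{20\tau}b}
\le\frac32\cdot\frac{\Lambda^3U^2\sqrt\tau}{(\epsilon b)^{3/2}}\le\frac3{2\sqrt8}<1.
$$

**Step 2: a Gaussian mark is a shift.** For a fixed matrix $A$ with columns $a_t$ and $\|A\|<1$, let $\Phi_A$ be the density of a centered Gaussian pair $(\gamma,\zeta)$ with covariance

$$
\begin{pmatrix}I&A\\A^\top&I\end{pmatrix}.
$$

Condition on $\zeta_1,\dots,\zeta_{t-1}$. Then $\gamma$ has mean $\sum_{i<t}\zeta_ia_i$ and covariance $I-\sum_{i<t}a_ia_i^\top$. The variable $\zeta_t$ is standard normal and has covariance $a_t$ with $\gamma$.

Thus Step 2 of the algorithm uses the conditional density of $\zeta_t$ given $\gamma,\zeta_1,\dots,\zeta_{t-1}$. Examples not yet admitted play no role, since their entries so far are zero. The product of these densities over the epoch is $\Phi_{A_Q}(\gamma,\zeta)/\varphi(\gamma)$. This is a pointwise identity in $(A_Q,\gamma,\zeta)$, so it remains valid when $A$ depends on the record.

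Tilting a centered Gaussian density by $e^{\theta\gamma_j-\theta^2/2}$ shifts its mean by $\theta$ times the covariance with $\gamma_j$. Here it leaves $\gamma_{Q'}$ unchanged and shifts $\zeta$ by $\theta A_j$. Hence, on $\mathcal G$,

$$
\int\varphi(\gamma_j-\theta)\,
\frac{\Phi_{A_{Q'\cup\{j\}}}(\gamma_{Q'},\gamma_j,\zeta)}{\varphi(\gamma_{Q'})\,\varphi(\gamma_j)}\,d\gamma_j
=\frac{\Phi_{A_{Q'}}(\gamma_{Q'},\zeta-\theta A_j)}{\varphi(\gamma_{Q'})}. \tag{A1}
$$

**Step 3: neighbouring hybrids.** Modify hybrid $j-1$ by always putting $j$ in $Q$. In process $\mathsf X$ its mark has law $\mathcal N(\theta_j,1)$. In process $\mathsf Y$ its mark has law $(1-p_j)\mathcal N(0,1)+p_j\nu_j$.

On $\mathcal G$, none of the four processes triggers (S1). The coin probabilities and the densities of the other marks are the same functions of the record in all four. We obtain three comparisons.

- By (A1) with $\theta=\theta_j$, the records of $\mathsf X$ and hybrid $j$ have the same density on $\mathcal G$.
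- By (A1) with $\theta=0$, applied to the first mixture component, the records of $\mathsf Y$ and hybrid $j-1$ have the same density on $\mathcal G$.
- By Lemma A.2, the processes $\mathsf X$ and $\mathsf Y$ are within total variation distance $e^{-\Lambda}$.

With Step 1, the two hybrids are within $(2\tau+1)e^{-\Lambda}$. Summing over $j$ and over at most $T$ epochs gives $3T^3e^{-\Lambda}$.

**Step 4: the remaining safeguards.** In an epoch, $\sum_tp_t\le3b/2$. The scalar case of Lemma A.1 gives $|D|+|Q|\le3(e-1)b+\Lambda\le7b$, except with probability $e^{-\Lambda}$. The ideal prediction has absolute value at most $T+|\zeta_t|$, so it ever leaves $[-2T,2T]$ with probability at most $2Te^{-T^2/2}$. Since $e^{-\Lambda}=(3T)^{-10}$, all errors add up to less than $T^{-5}$. ∎

## A.2 Proof of Theorem 1

**Analyzing H-OGD.** Suppose $b\le m$ and $\epsilon\le1/5$, and consider the ideal learner. For $f\in\mathbb H$, the vector $(f,f)$ has squared norm at most $2U^2$ and inner product $f(x_t)$ with $(P_t\phi_t,r_t)$. The standard bound for gradient descent gives, in each epoch and for all $f\in\mathbb H$,

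$$
\sum_tg_t\big(\hat y_t-\sigma\zeta_t-f(x_t)\big)\le\frac{U^2}\eta+\frac\eta2\sum_tg_t^2\le\epsilon m+\frac\epsilon2\sum_t|g_t|.
$$

The variable $\zeta_t$ is independent of the past and of $(x_t,y_t)$. Gaussian integration by parts gives

$$
\mathbb E[g_t\sigma\zeta_t]=\sigma^2\,\mathbb E[\ell''(\hat y_t,y_t)]\le\epsilon\,\mathbb E|g_t|.
$$

There are at most $\hat L/m+T/\tau+1$ epochs, and $m\le L$. By convexity,

$$
\mathbb E[\hat L-L^*]\le\tfrac52\epsilon\,\mathbb E[\hat L]+2\epsilon L.
$$

Since $L^*\le T$, Lemma 1 gives $\mathbb E[L^*]\le1.1L$ in the ideal game. Hence $\mathbb E[\hat L]\le3L$, the expected regret is at most $9.5\epsilon L$, and the expected number of epochs is at most $5T/\tau$.

The regret of H-OGD is at most $3T^2$ by (S3), and the regret of any learner is at least $-T$. So Lemma 1 transfers these bounds. H-OGD has expected regret at most $10\epsilon L$, and it admits at most $7b\cdot6T/\tau\le BT/\tau$ examples in expectation.

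**Analyzing a sampling learner.** The rate $\epsilon_0$ follows from the sampling idea of [1, 2]. We give the argument to cover adaptive adversaries and to count admissions.

Let $b'=\min\{b,\lfloor L\rfloor\}\ge16U^2$ and $\lambda=b'/L$. Admit example $t$ with probability $\lambda|g_t|$. Put $\tilde g_t=\mathrm{sign}(g_t)$ if it is admitted, and $\tilde g_t=0$ otherwise. Predict $-(U/\sqrt{b'})\sum_s\tilde g_s\kappa(x_s,x_t)$, summing over the buffer, and restart after $b'$ admissions.

In each epoch, conditionally on its start,

$$
\sum_t\tilde g_t\hat y_t+U\Big\|\sum_t\tilde g_t\phi_t\Big\|\le U\sqrt{b'},\qquad
\mathbb E\Big\|\sum_t(\tilde g_t-\lambda g_t)\phi_t\Big\|^2\le b'.
$$

The first is the gradient descent bound, and the second is the orthogonality of martingale increments. So each epoch contributes at most $2U\sqrt{b'}/\lambda$ to the expected regret. The expected number of epochs is at most $\lambda\mathbb E[\hat L]/b'+1$. Therefore

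$$
\mathbb E[\mathrm{Reg}]\le\frac{2U(\mathbb E[\hat L]+L)}{\sqrt{b'}}.
$$

It follows that $\mathbb E[\hat L]\le3L$ and $\mathbb E[\mathrm{Reg}]=O(U\sqrt L+\epsilon_0L)$. The expected number of admissions is at most $3b'\le N$.

**Combining the two.** Let $\tau_*=B^{6/5}(T/L)^{3/5}U^{-2/5}$ and

$$
\tau=\min\big\{T,\ \lceil\max\{\tau_*,TB/N\}\rceil\big\}.
$$

Then $BT/\tau\le N$, and (1) gives $\epsilon=O(U/\sqrt L+\Lambda^2(\epsilon_N+\epsilon_*))$. If $\epsilon<U/\sqrt b$, then $m>b$ and $\epsilon\le1/5$, and we use H-OGD. Otherwise we use the sampling learner. In both cases the expected regret is $O(U\sqrt L+L\min\{\epsilon_0,\epsilon\})$. ∎

## A.3 Proof of Lemma 2

Clipping a prediction to $[-\Lambda,\Lambda]$ increases its loss by at most $e^{-\Lambda}$, so we work with clipped predictions. We analyze the game in which the learner always receives $\kappa(x_t,x_t)=1$ and

$$
8\kappa(x_s,x_t)=1+\langle z_s,z_t\rangle+\langle z'_s,z'_t\rangle+\langle w_s,w_t\rangle,\qquad s\in S_t.
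$$

If the noise is irregular, extend the learner arbitrarily within the buffer rules, and set $\psi_t=X_t=0$ in all later rounds. By Lemma A.5, this game differs from the actual one with probability at most $2e^{-\Lambda}$. These changes cost $O(T^{-7})$ in total.

**The competitor.** Let $a_0=\ln(\pi/(1-\pi))$. Our choice of $\pi$ gives

$$
\pi\le\tfrac14,\qquad \pi T\ge L/\Lambda,\qquad |a_0|\le\ln(1/\pi)\le2\ln(eT/L)\le U/4.
$$

The constant prediction $a_0$ has expected total loss at most $T\pi\ln(e/\pi)\le3L/4$. Define the *profit* of a predictor as the loss of $a_0$ minus its own loss.

A linear function of squared norm $8a_0^2+U^2/2\le U^2$ takes the values $a_0+(U\delta/4)\mathbb I_{y_t=1}$. We have $U\delta/4\le1$, and $|\ell'(a,1)|\ge1/4$ for $a\le1$. So its expected profit is at least $\pi TU\delta/16$. This also proves admissibility. It remains to bound the learner's profit.

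**The target of the tracer.** In mode I, let $H_t=S_t$. In mode II, let $H_t$ be the buffer at the start of the current block, so that $S_t\setminus H_t$ lies in that block. Put $W=\sum_t|H_t\triangle H_{t+1}|$.

In mode I, $\mathbb E[W]\le2N+1$. In mode II, $\mathbb E[W]\le2B\pi T/n$ and $n\ge1/(16\delta^2)$. In both modes,

$$
\mathbb E[W]+1\le\omega T. \tag{A2}
$$

**Step 1: profit in one round.** Condition on a past with regular noise, and on the learner's randomness for this prediction. Write $S=S_t$ and $H=H_t$.

The learner effectively observes $\xi=Z_S^\top z_t+Z_S'^\top z'_t$ if $y_t=-1$, and $\xi+c_S^{G_t}$ if $y_t=1$. So $u_t$ and $\psi_t$ are fixed functions $u$ and $\psi$ of this observation. By (4), $\xi$ is Gaussian with covariance $\Gamma\succeq I/(2k_0)$. We use the notation $|v|$, $\mathcal L_v$, $\Delta(v)$ and $\|\psi\|$ of Lemma A.4. By (3),

$$
|c_S^G|\le s_0:=\sqrt{8Bk_0}\,\delta^2\le\frac{\mu_0}{2\Lambda}.
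$$

The predicted probability of label $1$ is $\pi e^u$. Given $G_t=G$, the expected profit is

$$
\pi\,\mathbb E\big[(\mathcal L_{c_S^G}(\xi)-1)\,u(\xi)\big]-\mathbb E\big[\mathrm{kl}(\pi,\pi e^{u(\xi)})\big].
$$

The binary relative entropy satisfies

$$
\mathrm{kl}(\pi,\pi e^u)\ge\pi(e^u-1-u)\ge\tf{\pi}\min\{u^2,|u|\}/3 .
$$

Where $|\mathcal L_{c^G_S}-1|\le\mu_0$, the integrand is therefore nonpositive if $|u|>3\mu_0$. Lemma A.4(i) and $|u|\le\Lambda+1$ control the remaining event. With $\bar\Delta_t=\sum_Gq_t(G)\Delta(c_S^G)$, the conditional expected profit is at most

$$
\pi\big(\bar\Delta_t-\tfrac13\|\psi\|^2\big)+O(T^{-9}). \tag{A3}
$$

**Step 2: the mean of the tests.** Consider $d(H,G)$ for any two guesses, and let $V=H\cup G$. The prescribed inner products form a vector of norm at most $2\delta^2\sqrt B$. By (4), $d=Z_V\iota$ with $\|\iota\|\le4\delta^2\sqrt B$, and

$$
\sqrt k\,\|d\|\le s_0\sqrt\rho,\qquad \|Z_{S\setminus V}^\top d\|\le2\delta^2\sqrt{B/\rho}. \tag{A4}
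$$

The representation $\mathrm{He}_j(x)=\mathbb E(x+\mathrm iY)^j$, with $Y$ standard normal, gives $|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j$. Hence $|\mathcal P_d|\le\mu$.

Now let $H=H_t$. By (3), every $c^G$ vanishes on $S\setminus H$, and $c^H$ vanishes on all of $S$. Thus

$$
Z_S^\top d(H,G)=c_S^G+e_1,\qquad Z_S^\top d(G,H)=e_2,
$$

where $e_1$ and $e_2$ are supported on $S\setminus V$. They are zero in mode I. In mode II, (A4) gives $|e_1|,|e_2|\le s_0/\sqrt\rho$.

Let $d$ be either test vector, and put $v=Z_S^\top d$, so that $|v|\le2s_0\le1/e$. Shifting $z_t$ by $\vartheta d$ gives

$$
\mathbb E\Big[\psi(\xi)\big(e^{\vartheta k\langle d,z_t\rangle-\vartheta^2k\|d\|^2/2}-1\big)\Big]=\Delta(\vartheta v).
$$

Without its indicator, $\mathcal P_d$ is the degree-$J$ Taylor polynomial in $\vartheta$ of the factor in parentheses, evaluated at $\vartheta=1$. This polynomial has $L^2$ norm at most $\mu\le T$. By Cauchy–Schwarz, the indicator changes the expectation by $O(Te^{-\Lambda^2/4})$. Lemma A.4(iii) and $J\ge\ln B$ now give

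$$
\big|\mathbb E[\psi(\xi)\mathcal P_d]-\Delta(v)\big|
\le2\|\psi\|\,|v|^{J+1}+O(T^{-9})\le\frac{4s_0}B\|\psi\|+O(T^{-9}).
$$

Lemma A.4(ii) removes $e_1$ and $e_2$ at a total cost of at most $6s_0\|\psi\|/\sqrt\rho$ in mode II. Averaging over $G$, we obtain in both modes

$$
\mathbb E[X_t(H_t)\mid y_t=-1]\ge\bar\Delta_t-\chi\|\psi\|-O(T^{-9}). \tag{A5}
$$

**Step 3: the potential.** Antisymmetry gives $\sum_Hq_t(H)X_t(H)=0$. Also $|X_t(H)|\le2\mu|\psi_t|\le6\mu^2$. So $\tilde q_t$ is a probability distribution.

The normalizing constant of each transition is at most $(1+T^{-2})^T\le e^{1/T}$. Therefore

$$
\ln\frac{q_{t+1}(H_{t+1})}{q_t(H_t)}\ge
\ln\Big(1+\frac{X_t(H_t)}{24\mu^2}\Big)-2|H_t\triangle H_{t+1}|\ln T-\frac1T.
$$

Sum over $t$, using $q_1(H_1)=1$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$. This yields

$$
\sum_t\Big(X_t(H_t)-\tfrac16\mathbb I_{y_t=-1}\psi_t^2\Big)\le24\mu^2(2W\ln T+1).
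$$

Take expectations and apply (A2), (A5), $1-\pi\ge1/2$ and $\chi\|\psi\|\le\|\psi\|^2/6+3\chi^2/2$. Summing over rounds with a regular past,

$$
\mathbb E\sum_t\big(\bar\Delta_t-\tfrac13\|\psi\|^2\big)\le10\Lambda\mu^2\omega T+2\chi^2T+O(T^{-7}).
$$

By (A3), the learner's expected profit is at most $\pi$ times this bound, plus $O(T^{-7})$. Subtracting it from the competitor's profit proves the lemma. ∎

## A.4 Proof of Theorem 2

**The term $U\sqrt L$.** Use the same labels, with $x_t=(e_0+e_t)/\sqrt2$ for orthonormal vectors $e_0,e_1,\dots$. The instances carry no information about the labels, so the learner's expected profit is at most zero.

Suppose there are $P\ge1$ positive labels. A linear function of norm at most $U$ takes the values $a_0+\min\{1,U/(2\sqrt P)\}\mathbb I_{y_t=1}$. Its profit is at least $\frac14\min\{P,U\sqrt P/2\}$. Assumption 1 gives $\pi T\ge16$, so $P\ge\pi T/2$ with probability at least $1/2$. Since $L\ge U^2$, we get $\mathfrak R=\Omega(U\sqrt L/\Lambda)$.

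**The other terms.** We apply Lemma 2 with $\delta=\Lambda^{-6}\delta_0$, for three values $\delta_0\le B^{-1/2}$. In each case $\beta\le\Lambda^{-12}$. Write $E=10\Lambda\mu^2\omega+2\chi^2$.

*Case 1.* Use mode I, with $\rho=1$ and $\delta_0=\min\{\epsilon_0,\epsilon_N\}/U$. Then $\mu\le2\Lambda^4B\delta^2$ and $\delta^3B^2N/T\le\Lambda^{-18}U$. Hence

$$
E\le160\Lambda^9B^2\delta^4N/T+2\Lambda^8\delta^4\le U\delta/32.
$$

*Case 2.* Use mode II, with $\rho=\lceil\beta^{-1/2}\rceil$ and $\delta_0=U^{1/4}B^{-5/8}$. Then $\mu_0\sqrt\rho\le1/2$, so $\mu^2\le8\Lambda^8\beta^{3/2}$. Also $\beta^{5/2}=\Lambda^{-24}U\delta$. Hence

$$
E\le4000\Lambda^9\beta^{5/2}+4\Lambda^8\delta^4\le U\delta/32.
$$

*Case 3.* Suppose $L\le TB^{-2-\ln B}$, so that $\pi\le B^{-J-1}$ and $B^J\le T$. Use mode II, with $\rho=B$ and $\delta_0=B^{-1/2}$. Then $\mu_0=\Lambda^{-8}$ and $\mu^2\le4\Lambda^{-16}B^J\le T$. Hence

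$$
E\le\frac{2000\Lambda^{-27}+8\Lambda^{-16}}B\le U\delta/32.
$$

In each case, Lemma 2 gives

$$
\mathfrak R\ge\frac{\pi TU\delta}{32}-T^{-5}=\Omega(\Lambda^{-7}LU\delta_0),
$$

provided $\pi T\ge n$ in mode II. If instead $\pi T<n$, then $\pi T\delta^2\le1$, and so $LU\delta_0\le\Lambda^7U\sqrt L$. The first part of the proof then gives $\mathfrak R=\Omega(\Lambda^{-8}LU\delta_0)$.

The three values of $U\delta_0$ are $\min\{\epsilon_0,\epsilon_N\}$, $(U^2/B)^{5/8}$ and $\epsilon_0$. This proves the theorem. ∎

## A.5 Auxiliary Lemmas

**Lemma A.1.** For $t=1,\dots,\tau$, let $0\preceq Y_t\preceq I$ be $d\times d$ matrices and let $c_t\sim\mathrm{Bernoulli}(p_t)$, where $Y_t$ and $p_t$ are determined before $c_t$ is drawn. For any real $\vartheta$, with probability at least $1-de^{-\Lambda}$,

$$
\vartheta\sum_tc_tY_t-(e^\vartheta-1)\sum_tp_tY_t\preceq\Lambda I.
$$

*Proof.* Conditionally, $\log\mathbb E\,e^{\vartheta c_tY_t}\preceq(e^\vartheta-1)p_tY_t$. For fixed symmetric $H$ and random symmetric $X$, Corollary 3.3 of [18] states that

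$$
\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp\big(H+\log\mathbb E\,e^X\big).
$$

So the trace exponentials of the partial sums form a supermartingale starting at $d$. Apply Markov's inequality. ∎

**Lemma A.2.** The laws $(1-p_s)\mathcal N(0,1)+p_s\nu_s$ and $\mathcal N(\theta_s,1)$ are within total variation distance $e^{-\Lambda}$.

*Proof.* The function $\varphi(\gamma-\theta_s)-(1-p_s)\varphi(\gamma)$ has integral $p_s$. The distance in question equals the mass of its negative part. That part is at most $\varphi$, and is supported where $\theta_s\gamma-\theta_s^2/2<-p_s$, which implies $\gamma<1-\Lambda$. Its mass is at most $e^{-(\Lambda-1)^2/2}\le e^{-\Lambda}$. ∎

**Lemma A.3.** The vectors $w_t(G)$ of Section 4.3 exist.

*Proof.* Let $F$ consist of the positive examples in $G$ and, in mode II, those in the current block. Then $|F|\le B+n\le1/(4\delta^2)$. Put

$$
w_t(G)=\delta e_0+e_t-\sum_{s<t}\alpha_{st}e_s.
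$$

Set $\alpha_{st}=0$ for $s\notin F$. For $s\in F$, in increasing order, set $\alpha_{st}=\delta^2+\sum_{j<s}\alpha_{js}\alpha_{jt}$.

By induction, all coefficients lie in $[0,2\delta^2]$, because the sum is at most $4\delta^4|F|\le\delta^2$. For an earlier positive example $s$,

$$
\langle w_s,w_t(G)\rangle=\delta^2+\sum_{j<s}\alpha_{js}\alpha_{jt}-\alpha_{st}.
$$

This is zero for $s\in F$ and lies in $[\delta^2,2\delta^2]$ otherwise. Negative examples have $w_s=0$. Finally, $\|w_t(G)\|^2\le1+2\delta^2\le2$. ∎

**Lemma A.4.** Let $\xi\sim\mathcal N(0,\Gamma)$ and $|v|=\|\Gamma^{-1/2}v\|$. Let $\mathcal L_v$ be the density of $\mathcal N(v,\Gamma)$ relative to $\mathcal N(0,\Gamma)$. For bounded $\psi$, put $\Delta(v)=\mathbb E[\psi(\xi+v)-\psi(\xi)]$ and $\|\psi\|^2=\mathbb E[\psi(\xi)^2]$.

(i) If $\mu_0\le1/3$ and $|v|\le\mu_0/(2\Lambda)$, then $\mathbb E\big[|\mathcal L_v-1|\,\mathbb I_{|\mathcal L_v-1|>\mu_0}\big]\le e^{-2\Lambda}$.

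(ii) If $|v|,|v'|\le1$, then $|\Delta(v)-\Delta(v')|\le3\|\psi\|\,|v-v'|$.

(iii) The coefficient of $\vartheta^j$ in $\Delta(\vartheta v)$ has absolute value at most $\|\psi\|\,|v|^j$.

*Proof.* We may take $\Gamma=I$.

For (i), under the two Gaussian laws $\ln\mathcal L_v$ is distributed as $|v|Y\mp|v|^2/2$, with $Y$ standard normal. The event forces $|\ln\mathcal L_v|>0.8\mu_0$, and hence $|Y|>\Lambda$. Using $|\mathcal L_v-1|\le\mathcal L_v+1$, the expectation is at most $4e^{-\Lambda^2/2}$.

For (ii), the derivative of $\mathcal L_v$ in direction $h$ has squared $L^2$ norm $e^{|v|^2}(|h|^2+\langle v,h\rangle^2)\le9|h|^2$. Integrate along the segment from $v$ to $v'$ and apply Cauchy–Schwarz.

For (iii), the coefficient of $\vartheta^j$ in $\mathcal L_{\vartheta v}$ has $L^2$ norm $|v|^j/\sqrt{j!}$. ∎

**Lemma A.5.** The noise is regular through all $T$ rounds with probability at least $1-2e^{-\Lambda}$.

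*Proof.* By Theorem II.13 of [19], the singular values of a $k\times j$ matrix with independent $\mathcal N(0,1/k)$ entries lie within $(\sqrt j+x)/\sqrt k$ of $1$, except with probability $2e^{-x^2/2}$. Take $x=2\sqrt{B\Lambda}$ and a union bound over the at most $(T+1)^{3B}$ sets $S$. Except with probability $e^{-\Lambda}$, all of them satisfy

$$
\|Z_S^\top Z_S-I\|\le7.8\sqrt{B\Lambda/k}\le\frac1{2\sqrt\rho}.
$$

The same argument applies to $Z'$, with $k_0$ in place of $k$. ∎
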